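\documentclass{elsarticle}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newenvironment{proof}{{\noindent \it Proof.}}{\hfill $\square$\par}

\begin{document}

\begin{frontmatter}

\title{Memory gradient method with the conjugate gradient rate for multiobjective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Multiobjective conjugate gradient and memory gradient methods move along linear combinations of steepest descent directions. We show that a method of this kind can attain, up to logarithmic factors, the optimal rate of scalar optimization. For any fixed number $m$ of strongly convex quadratic objectives with condition number $\kappa$, our method decreases all objectives at every iteration and reaches relative accuracy $\varepsilon$ with $O(\sqrt{\kappa}\log^{2m+1}(2\kappa)\log(1/\varepsilon))$ Jacobian evaluations. The corresponding bound for steepest descent is $O(\kappa\log(1/\varepsilon))$. The accelerated rate holds eventually for every twice continuously differentiable strongly convex problem, without any nondegeneracy assumption. For convex problems with Lipschitz Hessians, the global complexity drops from $\varepsilon^{-1}$ to $\varepsilon^{-9/10}$, up to logarithms. The main tool is a theorem stating that a Galerkin method which enlarges its subspace by residuals keeps the conjugate gradient rate, up to logarithms, when the linear system changes arbitrarily within an affine family of fixed dimension.
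\end{abstract}

\end{frontmatter}

\section{Introduction}

Engineering design, finance and multi-task learning all lead to \emph{multiobjective optimization problems} (MOPs), in which one looks for Pareto optimal points. Descent methods approach such points without asking the user for weights: they improve all objectives of a given starting point together. The basic one is the steepest descent method of Fliege and Svaiter \cite{FS}. Its direction $v(x)$ is the negative of the shortest vector in the convex hull of the gradients. To reach accuracy $\varepsilon$, it needs $O(1/\varepsilon)$ iterations on smooth convex problems, and $O(\kappa\log(1/\varepsilon))$ iterations on strongly convex problems with condition number $\kappa$ \cite{FVV,TFY2}.

Many authors have tried to speed this method up by reusing old directions. The nonlinear conjugate gradient methods of \cite{LP,GP} add a multiple of the last direction to $v(x^k)$. Chen, Yang and Zhao \cite{CYZ} asked whether a longer memory can do better, and proposed directions of the form
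\begin{equation}\label{mmg}
d^k=\gamma_kv(x^k)+\sum_{j=1}^{\min\{k,N\}}\beta_{kj}d^{k-j}.
\end{equation}
Their experiments are favorable, but their rates do not improve on those of steepest descent. With the two stepsize rules that they analyze, no improvement is possible (Example \ref{ex}). All these methods share one property. If $z^0=x^0,z^1,\ldots$ are the points at which the Jacobian is evaluated, line search trials included, then
\begin{equation}\label{span}
z^{l+1}\in x^0+{\rm span}\{v(z^0),\ldots,v(z^l)\}.
\end{equation}
Apart from defining $v$, the individual gradients affect only the scalar coefficients. We call any method satisfying \eqref{span} a \emph{memory gradient method}. The question of \cite{CYZ} then takes a precise form: can a memory gradient method have a better order of complexity than steepest descent?

For one quadratic objective the answer is classical, since the conjugate gradient method replaces $\kappa$ by $\sqrt\kappa$. Its analysis breaks down for two quadratics. The weights that define $v(x)$ change with $x$, so the directions need not span a Krylov space of any weighted Hessian. In general $v$ is not even Lipschitz continuous \cite{Sv}. The conjugate directions procedure of \cite{FGM} requires directions that are conjugate for all the Hessians at once. The $O(1/k^2)$ bound of \cite{EE} assumes that the weights eventually stop changing. Accelerated rates without such assumptions were obtained in \cite{TFY,SP,LTY}, but those methods put the momentum into the direction subproblem. They thereby use other combinations of the gradients and do not satisfy \eqref{span}. The same is true of accelerating a fixed scalarization \cite{Sa}, and of the subspace methods of \cite{CTY,CY}, which rescale each gradient separately. To our knowledge, the question has remained open even for two quadratics.

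The main goal of this paper is to answer it. We construct a memory gradient method whose iterates decrease every objective. For any fixed number of objectives, and up to logarithmic factors, it needs the following numbers of Jacobian evaluations (Theorem \ref{main}).
\begin{itemize}
\item On strongly convex quadratic problems it needs $\sqrt\kappa\log(1/\varepsilon)$, which is optimal. On convex quadratic problems it needs $\varepsilon^{-1/2}$. The Hessians need not commute.
\item On every strongly convex problem of class $C^2$ it needs $\sqrt\kappa\log(1/\varepsilon)$, plus a constant independent of $\varepsilon$. The weights need not converge, and no rank or strict complementarity condition is imposed.
\item If the Hessians are Lipschitz continuous, it has the global bounds $\varepsilon^{-9/10}$ in the convex case and $\kappa^{9/10}\log(1/\varepsilon)$ in the strongly convex case.
\end{itemize}

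The method uses the recurrence \eqref{mmg} to orthogonalize the directions. Like the scalar method of Cragg and Levy \cite{CL}, it searches over the span of the stored directions, here in order to approximate a long implicit steepest descent step. The step is accepted by an extragradient test in the spirit of Solodov and Svaiter \cite{SS}. The central new result is Theorem \ref{core}, which replaces the Chebyshev polynomial argument and allows the weights to vary arbitrarily. Its proof uses two known tools: polynomial approximation of parameter-dependent linear systems (see \cite{KT}), and the log-determinant estimate familiar from online learning (see \cite{HAK}).

Section 2 fixes the notation and collects two auxiliary results. Section 3 describes the method and its descent properties. Section 4 proves global convergence, and Section 5 proves the accelerated rates. Section 6 concludes.

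\section{Preliminaries}

We write $\langle m\rangle=\{1,\ldots,m\}$ and $e=(1,\ldots,1)^\top$, and we let $\varLambda^m$ be the unit simplex in $\mathbb R^m$. The relations $\preceq$ and $\prec$ between vectors are componentwise. For symmetric matrices, $A\le B$ means that $B-A$ is positive semidefinite. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|y\|_H^2=\langle y,Hy\rangle$. Constants in $O(\cdot)$ depend only on $m$.

We consider the problem
\begin{equation}\label{mop}
\min_{x\in\mathbb R^n}\ F(x)=(F_1(x),\ldots,F_m(x))^\top
\end{equation}
under the following standing assumption.
\begin{description}
\item[(A1)] Each $F_i$ is convex with modulus $\mu\ge0$ and has an $L$-Lipschitz gradient, where $L>0$. If $\mu>0$, we put $\kappa=L/\mu$.
\end{description}

For $g=(g_1,\ldots,g_m)$ with $g_i\in\mathbb R^n$, let $-\nu(g)$ be the element of least norm in ${\rm conv}\{g_1,\ldots,g_m\}$. The steepest descent direction is
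\begin{equation}\label{v}
v(x)=\nu(\nabla F_1(x),\ldots,\nabla F_m(x))=-\sum_{i=1}^m\lambda_i(x)\nabla F_i(x),
\end{equation}
where $\lambda(x)\in\varLambda^m$ is any vector of weights that represents it. The point $x$ is \emph{Pareto critical} if $v(x)=0$. Under (A1) this is equivalent to weak Pareto optimality, and for $\mu>0$ it is equivalent to Pareto optimality. As in \cite{TFY2,TFY}, we use the merit function
\[
u(x)=\sup_{z\in\mathbb R^n}\min_{i\in\langle m\rangle}\,(F_i(x)-F_i(z)).
\]
It is nonnegative and vanishes exactly at the weakly Pareto optimal points. If $F(x')\preceq F(x)-ce$, then $u(x')\le u(x)-c$.

The following properties are known \cite{FS,Sv}. We include the short proof.

\begin{proposition}\label{nu}
Let $w=\nu(g)$ and $w'=\nu(g')$, where $\|g_i-g_i'\|\le\delta$ for all $i\in\langle m\rangle$. Then
\begin{enumerate}[{\rm (i)}]
\item $\langle g_i,w\rangle\le-\|w\|^2$ for all $i\in\langle m\rangle$;
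\item $\big|\|w\|-\|w'\|\big|\le\delta$ and $\|w-w'\|^2\le\delta(\|w\|+\|w'\|)$.
\end{enumerate}
In particular, $\nu$ is continuous and $\|v(\cdot)\|$ is $L$-Lipschitz.
\end{proposition}

\begin{proof}
Item (i) is the optimality condition for the projection of $0$ onto the convex hull. Write $-w'=\sum_i\lambda_i'g_i'$ with $\lambda'\in\varLambda^m$. Then $\|w\|\le\|\sum_i\lambda_i'g_i\|\le\|w'\|+\delta$. Moreover, (i) gives $-\langle w',w\rangle\le-\|w\|^2+\delta\|w\|$, that is, $\langle w-w',w\rangle\le\delta\|w\|$. These two inequalities and their counterparts with $g$ and $g'$ exchanged give (ii).
\end{proof}

The next lemma is a matrix form of the log-determinant estimate used in \cite{HAK}.

\begin{lemma}\label{det}
Let $Z\in\mathbb R^{K\times K}$ satisfy $\sum_{l\ge j}Z_{lj}^2\le1$ for every $j$. If $\tilde Z\in\mathbb R^{K\times K}$ has rank at most $D$, then
\[
\sum_{j=1}^KZ_{jj}^2\le2D\ln(1+\|Z\|_F^2)+2\|Z-\tilde Z\|_F^2.
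\]
\end{lemma}

\begin{proof}
Let $a_l^\top$ be the $l$th row of $Z$, and put $W_j=I+\sum_{l\ge j}a_la_l^\top$. Then $W_1=I+Z^\top Z$, $W_{K+1}=I$ and $(W_j)_{jj}\le2$. The Cauchy--Schwarz inequality and the determinant formula for a rank-one update give
\[
Z_{jj}^2\le(W_j)_{jj}\,a_j^\top W_j^{-1}a_j\le2\left(1-\frac{\det W_{j+1}}{\det W_j}\right)\le2\ln\frac{\det W_j}{\det W_{j+1}}.
\]
Hence $\sum_jZ_{jj}^2\le2\sum_i\ln(1+\sigma_i^2)$, where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $Z$. Each of the first $D$ logarithms is at most $\ln(1+\|Z\|_F^2)$. The remaining ones add up to at most $\sum_{i>D}\sigma_i^2$, which is at most $\|Z-\tilde Z\|_F^2$ by the Eckart--Young theorem.
\end{proof}

\section{Orthogonal memory gradient method}

We now describe the orthogonal memory gradient (OMG) algorithm. Each iteration uses up to $N$ directions to solve the equation $s=t\,v(x^k+s)$ approximately. The stepsize $t$ may be much larger than $1/L$.

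\begin{description}
\item[OMG algorithm.]
\item[Step 0] Choose $x^0\in\mathbb R^n$, $t\ge1/L$ and a positive integer $N$. Set $k\leftarrow0$.
\item[Step 1] If $v(x^k)=0$, then STOP. Otherwise put $x=x^k$ and $r=3t\|v(x)\|$, and set $j\leftarrow0$.
\item[Step 2] Let $P_j$ be the orthogonal projection onto $V_j={\rm span}\{q^0,\ldots,q^{j-1}\}$, where $V_0=\{0\}$. For $s\in V_j$ define $\tilde v(s)=\nu(g_1(s),\ldots,g_m(s))$, where
\begin{equation}\label{model}
g_i(s)=\nabla F_i(x)+\sum_{l<j}\langle q^l,s\rangle\,\frac{\nabla F_i(x+rq^l)-\nabla F_i(x)}{r}.
\end{equation}
Find any $s^j\in V_j$ and $\tau_j\in(0,t]$ such that
\begin{equation}\label{search}
s^j=\tau_jP_j\tilde v(s^j),\qquad\|s^j\|\le r,\qquad(t-\tau_j)(r-\|s^j\|)=0.
\end{equation}
\item[Step 3] Compute $w^j=v(x+s^j)$. If
\begin{equation}\label{test}
2L\|\tau_jw^j-s^j\|^2\le\tau_j\|w^j\|^2,
\end{equation}
then set $x^{k+1}=x+\tau_jw^j$ and go to Step 6.
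\item[Step 4] Define
\begin{equation}\label{dj}
d^j=w^j+\sum_{l<j}\beta_{jl}d^l,\qquad\beta_{jl}=-\frac{\langle w^j,d^l\rangle}{\|d^l\|^2}.
\end{equation}
If $d^j\ne0$, put $q^j=d^j/\|d^j\|$. If also $j<N-1$, evaluate the Jacobian at $x+rq^j$, set $j\leftarrow j+1$ and return to Step 2.
\item[Step 5] Obtain $x^{k+1}$ from $x$ by $N$ steepest descent steps $z\mapsto z+v(z)/(2L)$.
\item[Step 6] Set $k\leftarrow k+1$ and return to Step 1.
\end{description}

We call an iteration \emph{successful} if $x^{k+1}$ is produced by Step 3, and \emph{unsuccessful} otherwise. An iteration uses at most $3N$ Jacobian evaluations, and all evaluation points satisfy \eqref{span}. The vectors $q^j$ are orthonormal, and $d^j=w^j-P_jw^j$.

For quadratic objectives the model \eqref{model} is exact. If in addition $m=1$, then the $s^j$ are the conjugate gradient iterates for minimizing $F_1(x+s)+\|s\|^2/(2t)$. Thus Step 2 takes the place of the exact line search. It requires no further evaluations. For quadratic objectives, the first equation in \eqref{search} is a positive definite linear system for $s^j$ once $\tau_j$ and the weights of $\tilde v(s^j)$ are fixed, so only $m$ unknowns enter nonlinearly.

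\begin{lemma}\label{exist}
The system \eqref{search} has a solution.
\end{lemma}

\begin{proof}
Let $\Pi$ be the projection onto the ball $\{s\in V_j:\|s\|\le r\}$. By Proposition \ref{nu}, the map $s\mapsto\Pi(tP_j\tilde v(s))$ is continuous on this ball. By Brouwer's theorem it has a fixed point $s^j$. Take $\tau_j=t$ if $t\|P_j\tilde v(s^j)\|\le r$, and $\tau_j=r/\|P_j\tilde v(s^j)\|$ otherwise.
\end{proof}

The trial points $x+s^j$ need not decrease the objectives. The next lemma shows that every accepted step does. It also covers the steps in Step 5, for which $s=0$ and $\tau=1/(2L)$.

\begin{lemma}\label{descent}
Let $x,s\in\mathbb R^n$, $\tau>0$, $w=v(x+s)$ and $x^+=x+\tau w$. If $2L\|\tau w-s\|^2\le\tau\|w\|^2$, then
\begin{equation}\label{dec}
F(x^+)\preceq F(x)-\tfrac34\tau\|w\|^2e,
\end{equation}
and for every $z\in\mathbb R^n$,
\begin{equation}\label{fejer}
2\tau\min_{i\in\langle m\rangle}(F_i(x^+)-F_i(z))+\left(1+\frac{\mu\tau}{2}\right)\|x^+-z\|^2\le\|x-z\|^2.
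\end{equation}
\end{lemma}

\begin{proof}
Put $y=x+s$, so that $2L\|x^+-y\|^2\le\tau\|w\|^2$. By (A1), for all $i$ and $z$,
\begin{equation}\label{three}
F_i(x^+)-F_i(z)\le\langle\nabla F_i(y),x^+-z\rangle+\frac L2\|x^+-y\|^2-\frac\mu2\|y-z\|^2.
\end{equation}
Taking $z=x$ and using Proposition \ref{nu}(i) gives \eqref{dec}. Next, average \eqref{three} with the weights $\lambda(y)$. The first term on the right becomes
\[
-\langle w,x^+-z\rangle=\frac{\|x-z\|^2-\|x^+-z\|^2}{2\tau}-\frac\tau2\|w\|^2.
\]
Since $\frac\tau2\|w\|^2\ge L\|x^+-y\|^2$ and $\frac L2\|x^+-y\|^2+\frac\mu2\|y-z\|^2\ge\frac\mu4\|x^+-z\|^2$, we obtain \eqref{fejer}.
\end{proof}

The radius $r$ keeps the trial points near $x^k$, but it never shortens an accepted step.

\begin{lemma}\label{full}
If \eqref{test} holds, then $w^j\ne0$ and $\tau_j=t$.
\end{lemma}

\begin{proof}
If $w^j=0$, then \eqref{test} gives $s^j=0$ and hence $v(x)=0$, which Step 1 excludes. Averaging \eqref{dec} with the weights $\lambda(x)$ and using convexity, we get $-\tau_j\langle v(x),w^j\rangle\le-\frac34\tau_j\|w^j\|^2$. Thus $\|w^j\|\le\frac43\|v(x)\|$. By \eqref{test} and $1/L\le t$,
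\[
\|s^j\|\le\Big(\tau_j+\sqrt{\tau_j/(2L)}\Big)\|w^j\|\le\tfrac43\big(1+2^{-1/2}\big)\,t\|v(x)\|<r.
\]
The last condition in \eqref{search} now gives $\tau_j=t$.
\end{proof}

\section{Convergence analysis}

In this section $t$ and $N$ are arbitrary. If the algorithm stops, it has found a Pareto critical point, so from now on we consider infinite runs. We also make the following assumption, which holds automatically when $\mu>0$.
\begin{description}
\item[(A2)] The set $\mathcal L=\{z:F(z)\preceq F(x^0)\}$ lies in the ball of radius $R$ around $x^0$.
\end{description}
Let $S_k$ and $U_k$ be the numbers of successful and unsuccessful iterations among the first $k$.

\begin{theorem}\label{global}
Assume that {\rm(A1)} and {\rm(A2)} hold, and let $\{x^k\}$ be produced by OMG. Then $F(x^{k+1})\prec F(x^k)$ for all $k$, and $\{x^k\}$ converges to a Pareto critical point $\bar x$. For $k\ge1$,
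\begin{align}
u(x^k)&\le\frac{R^2}{2tS_k+NU_k/L},\label{rate1}\\
\|x^k-\bar x\|^2&\le\left(1+\frac{\mu t}{2}\right)^{-S_k}\left(1+\frac{\mu}{4L}\right)^{-NU_k}\|x^0-\bar x\|^2.\label{rate2}
\end{align}
\end{theorem}

\begin{proof}
By Lemma \ref{full}, the point $x^k$ is obtained from $x^0$ by $S_k$ steps with $\tau=t$ and $NU_k$ steps with $\tau=1/(2L)$. Lemma \ref{descent} applies to each of them. The first such step of every iteration has $w\ne0$, so $F(x^{k+1})\prec F(x^k)$.

Let $F(z)\preceq F(x^k)$. Then $z\in\mathcal L$. Summing \eqref{fejer} over all the steps and using the monotonicity of the objective values, we get
\[
(2tS_k+NU_k/L)\min_{i\in\langle m\rangle}(F_i(x^k)-F_i(z))\le\|x^0-z\|^2\le R^2.
\]
For all other $z$ the minimum is negative. This proves \eqref{rate1}.

By (A2), $\{x^k\}$ has a cluster point $\bar x$, and $F(\bar x)\preceq F(x^k)$ for all $k$. With $z=\bar x$, inequality \eqref{fejer} shows that every step divides the squared distance to $\bar x$ by at least $1+\mu\tau/2$. Hence $x^k\to\bar x$, and \eqref{rate2} holds. Finally, $u(\bar x)\le u(x^k)\to0$, so $\bar x$ is Pareto critical.
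\end{proof}

In \eqref{rate1}, one successful iteration is worth $2Lt$ steepest descent steps. It remains to show that about $\sqrt{Lt}$ directions are enough for success.

\section{Convergence rate}

We first prove a theorem on linear systems that change from step to step. We then derive a criterion for an iteration to be successful, and finally the rates.

Let $\chi\ge2$, let $A_1,\ldots,A_m$ be symmetric $n\times n$ matrices with $0\le A_i\le I$, and let $b:\mathbb R^m\to\mathbb R^n$ be affine. Put
\[
\Theta=\Big\{\theta\in\mathbb R^m_+:\sum_{i=1}^m\theta_i\le\chi-1\Big\},\qquad H(\theta)=I+\sum_{i=1}^m\theta_iA_i.
\]
Thus $I\le H(\theta)\le\chi I$ on $\Theta$.

\begin{theorem}\label{core}
Let $q^0,\ldots,q^{N-1}$ be orthonormal, let $V_j={\rm span}\{q^l:l<j\}$, and let $\sigma>0$ and $B\ge1$. Suppose that for each $j=0,\ldots,N-1$ there are $\theta^j\in\Theta$, $s^j\in V_j$, $\gamma_j\in\mathbb R$ and $\xi^j\in\mathbb R^n$ such that
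\begin{equation}\label{hyp}
H(\theta^j)s^j+b(\theta^j)=-\gamma_jq^j+\xi^j,\qquad\|\xi^j\|\le\frac{\gamma_j}{2\sqrt\chi},\qquad\sigma\le\gamma_j\le B\sigma,\qquad\|s^j\|\le B\sigma.
\end{equation}
Then
\begin{equation}\label{corebound}
N\le26\sqrt\chi\,\log_2^m(2m\chi)\,\log_2^{m+1}(64N\chi B).
\end{equation}
\end{theorem}

\begin{proof}
By scaling we may take $\sigma=1$. For $\theta\in\Theta$, put $y_*(\theta)=-H(\theta)^{-1}b(\theta)$. For $0\le l\le N$, let $y_l(\theta)$ be the $H(\theta)$-orthogonal projection of $y_*(\theta)$ onto $V_l$, and put
\[
E_l(\theta)=\|y_l(\theta)-y_*(\theta)\|_{H(\theta)}^2.
\]
For $l<N$, define
\[
X_l(\theta)=\langle q^l,y_*(\theta)\rangle,\qquad Y_l(\theta)=\chi^{-1/2}\langle q^l,H(\theta)y_l(\theta)+b(\theta)\rangle.
\]
We shall show that the matrices $(X_l(\theta^j))$ and $(Y_l(\theta^j))$ are close to matrices of low rank, while their diagonals cannot both be small. Lemma \ref{det} will then bound their size.

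\emph{Part 1: the tails.} Fix $\theta\in\Theta$ and omit it from the notation. For $l\ge j$ we have $X_l=\langle q^l,y_*-y_j\rangle$, so $\sum_{l\ge j}X_l^2\le\|y_*-y_j\|^2\le E_j$. Minimizing $\|y_l+\alpha q^l-y_*\|_H^2$ over $\alpha$ gives
\[
E_l-E_{l+1}\ge\frac{\langle q^l,H(y_l-y_*)\rangle^2}{\|q^l\|_H^2}\ge Y_l^2.
\]
Therefore, for all $j$ and $\theta$,
\begin{equation}\label{tails}
\sum_{l\ge j}X_l(\theta)^2\le E_j(\theta),\qquad\sum_{l\ge j}Y_l(\theta)^2\le E_j(\theta).
\end{equation}

\emph{Part 2: the diagonal.} Now take $\theta=\theta^j$, and put $a=\|q^j\|_{H^{-1}}\in[\chi^{-1/2},1]$. By \eqref{hyp},
\[
s^j-y_*=-\gamma_jH^{-1}q^j+H^{-1}\xi^j.
\]
Apply the $H$-orthogonal projection onto the $H$-orthogonal complement of $V_j$. It maps $s^j-y_*$ to $y_j-y_*$. It fixes $H^{-1}q^j$, because $q^j\perp V_j$. Hence
\begin{equation}\label{err}
y_j-y_*=-\gamma_jH^{-1}q^j+\zeta,\qquad\|\zeta\|_H\le\|\xi^j\|\le\frac{\gamma_j}{2\sqrt\chi}\le\frac{\gamma_ja}{2}.
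\end{equation}
It follows that $\frac12\gamma_ja\le\sqrt{E_j}\le\frac32\gamma_ja$. Taking the inner product of the equation in \eqref{err} with $q^j$ and with $Hq^j$, we also get
\[
|X_j|\ge\gamma_ja^2-a\|\zeta\|_H\ge\tfrac12\gamma_ja^2,\qquad\sqrt\chi\,|Y_j|\ge\gamma_j-\sqrt\chi\,\|\zeta\|_H\ge\tfrac12\gamma_j.
\]
The number $a$ cancels when the product of these two bounds is compared with $E_j$:
\begin{equation}\label{diag}
\frac{X_j(\theta^j)^2+Y_j(\theta^j)^2}{E_j(\theta^j)}\ge\frac{2|X_j(\theta^j)Y_j(\theta^j)|}{E_j(\theta^j)}\ge\frac{2}{9\sqrt\chi}.
\end{equation}
Moreover, $\sqrt{E_j}\ge1/(2\sqrt\chi)$, and
$\sqrt{E_0}=\|y_*\|_H\le\|s^j\|_H+\gamma_j+\|\xi^j\|\le\frac52\sqrt\chi B$. Thus
\begin{equation}\label{range}
E_0(\theta^j)\le(5\chi B)^2E_j(\theta^j).
\end{equation}

\emph{Part 3: polynomial approximation.} Divide $\Theta$ into cells according to the integers $n_i=\lfloor\log_2(1+m\theta_i)\rfloor$, $i\in\langle m\rangle$. There are at most $\log_2^m(2m\chi)$ cells. Fix one of them, and put $\bar\theta_i=(2^{n_i+1}-1)/m$ and $\bar H=I+\sum_i\bar\theta_iA_i$. On this cell $0\le\bar\theta_i-\theta_i\le\theta_i+1/m$, so
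\begin{equation}\label{cell}
H(\theta)\le\bar H\le2H(\theta).
\end{equation}
Let $V$ be one of the spaces $V_l$ or $\mathbb R^n$, and let $y(\theta)$ be the corresponding vector $y_l(\theta)$ or $y_*(\theta)$. Put $G=Q(Q^\top\bar HQ)^{-1}Q^\top$, where the columns of $Q$ form a basis of $V$, and put $G=0$ if $V=\{0\}$. The matrix $G$ does not depend on $\theta$. Define
\[
y^{(0)}(\theta)=0,\qquad y^{(p+1)}(\theta)=y^{(p)}(\theta)-G\big(H(\theta)y^{(p)}(\theta)+b(\theta)\big).
\]
Then $y^{(p)}$ is a polynomial in $\theta$ of degree at most $p$. Since $H(\theta)y(\theta)+b(\theta)\perp V$, we have $y^{(p)}(\theta)-y(\theta)=-(I-GH(\theta))^py(\theta)$. The restriction of $GH(\theta)$ to $V$ is self-adjoint for the $H(\theta)$ inner product, and by \eqref{cell} its eigenvalues lie in $[1/2,1]$. Hence, on the cell,
\[
\|y^{(p)}(\theta)-y(\theta)\|_{H(\theta)}\le2^{-p}\|y(\theta)\|_{H(\theta)}\le2^{-p}\sqrt{E_0(\theta)}.
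\]
Substitute these approximations into the definitions of $X_l$ and $Y_l$. Since $I\le H(\theta)\le\chi I$, we obtain polynomials $\tilde X_l$ and $\tilde Y_l$ of degree at most $p+1$ such that, on the cell,
\begin{equation}\label{approx}
|X_l(\theta)-\tilde X_l(\theta)|\le2^{-p}\sqrt{E_0(\theta)},\qquad|Y_l(\theta)-\tilde Y_l(\theta)|\le2^{-p}\sqrt{E_0(\theta)}.
\end{equation}

\emph{Part 4: counting.} Let $\mathcal J$ be the set of indices $j$ for which $\theta^j$ lies in the fixed cell. Suppose that $K=|\mathcal J|\ge1$, and take $p=\lceil\log_2(8K\chi B)\rceil$. Consider the matrices
\[
Z=\left(\frac{X_l(\theta^j)}{\sqrt{E_j(\theta^j)}}\right)_{l,j\in\mathcal J},\qquad\tilde Z=\left(\frac{\tilde X_l(\theta^j)}{\sqrt{E_j(\theta^j)}}\right)_{l,j\in\mathcal J}.
\]
By \eqref{tails}, $Z$ satisfies the hypothesis of Lemma \ref{det}. By \eqref{tails} with the sums starting at $0$, together with \eqref{range},
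\[
1+\|Z\|_F^2\le1+K(5\chi B)^2\le4^p.
\]
By \eqref{approx} and \eqref{range}, $\|Z-\tilde Z\|_F\le5K\chi B\,2^{-p}\le1$. The polynomials $\tilde X_l$ lie in a space of dimension at most $(p+2)^m$, so the rank of $\tilde Z$ is at most $(p+2)^m$. The same three statements hold with $Y$ in place of $X$.

Applying Lemma \ref{det} to both matrices and using \eqref{diag}, we get
\[
\frac{2K}{9\sqrt\chi}\le4(p+2)^m\,p\ln4+4\le4\ln4\,(p+2)^{m+1}.
\]
Since $18\ln4<26$ and $p+2\le\log_2(64N\chi B)$, this gives $K\le26\sqrt\chi\log_2^{m+1}(64N\chi B)$. Summing over the cells proves \eqref{corebound}.
\end{proof}

\begin{remark}\normalfont
No relation between $\theta^j$ and $\theta^{j+1}$ is assumed. Suppose that at each step one picks any $\theta^j\in\Theta$, computes the Galerkin solution $s^j=y_j(\theta^j)$, and adds its residual to the subspace. This is the expansion rule of the generalized Krylov method \cite{LRV}; other subspaces for parametric systems are analyzed in \cite{AH}. With $\beta=\max_\Theta\|b\|$, we have $\xi^j=0$, $\|s^j\|\le\beta$ and $\gamma_j\le\sqrt\chi\beta$. Theorem \ref{core} therefore shows that some residual has norm at most $\varepsilon\beta$ within $O(\sqrt\chi\log^m\chi\,\log^{m+1}(\chi/\varepsilon))$ steps, for any $\varepsilon\in(0,1)$.
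\end{remark}

We return to the OMG algorithm. From now on $\chi=1+Lt$, and $N$ is the least positive integer such that
\begin{equation}\label{N}
N>26\sqrt\chi\,\log_2^m(2m\chi)\,\log_2^{m+1}(576N\chi^4).
\end{equation}
The integer $\lceil C\sqrt\chi\log_2^{2m+1}\chi\rceil$ satisfies \eqref{N} if $C$ is large enough in terms of $m$, because the right side grows only like a power of $\log C$. Hence
\begin{equation}\label{Nsize}
N=O\big(\sqrt\chi\,\log^{2m+1}\chi\big).
\end{equation}

\begin{lemma}\label{success}
Assume that {\rm(A1)} holds and that $F$ is twice continuously differentiable. Let $x=x^k$ and $r=3t\|v(x)\|$. Suppose that $\|\nabla^2F_i(z)-\nabla^2F_i(x)\|\le\omega$ for all $i\in\langle m\rangle$ and all $z$ with $\|z-x\|\le r$, where
\begin{equation}\label{omega}
288\sqrt N\chi^2t\,\omega\le1.
\end{equation}
Then iteration $k$ is successful.
\end{lemma}

\begin{proof}
Put $\eta=1/(12\chi)$, so that \eqref{omega} reads $2\sqrt Nt\omega\le\eta^2$. Consider an index $j$ at which the test \eqref{test} fails. We omit this index and write $\tilde w=\tilde v(s)$.

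We first compare $w$ with $\tilde w$. Let $\ell_i(s)=\nabla F_i(x)+\nabla^2F_i(x)s$. Then
\begin{equation}\label{taylor}
\|\nabla F_i(x+s)-\ell_i(s)\|\le\omega\|s\|,\qquad\|g_i(s)-\ell_i(s)\|\le\omega\sum_{l<j}|\langle q^l,s\rangle|\le\sqrt N\omega\|s\|.
\end{equation}
Since $\|s\|\le\tau\|\tilde w\|$ by \eqref{search}, Proposition \ref{nu}(ii) applies to $w$ and $\tilde w$ with $\delta=\eta^2\|\tilde w\|$. Its first inequality gives $\|\tilde w\|\le\frac32\|w\|$. Its second then gives $\|w-\tilde w\|^2\le\frac{15}4\eta^2\|w\|^2$. Thus
\begin{equation}\label{close}
\|s\|\le\tfrac32\tau\|w\|,\qquad\|w-\tilde w\|\le2\eta\|w\|.
\end{equation}

By \eqref{search} and \eqref{dj}, we have the orthogonal decomposition
\begin{equation}\label{split}
\tau w-s=\tau d+\tau P(w-\tilde w).
\end{equation}
As \eqref{test} fails and $L\tau\le\chi$, it follows that $\|d\|^2+4\eta^2\|w\|^2>\|w\|^2/(2\chi)$. Since $4\eta^2\le1/(4\chi)$,
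\begin{equation}\label{dlarge}
\|d\|>\frac{\|w\|}{2\sqrt\chi}.
\end{equation}
In particular $d\ne0$. So the iteration can be unsuccessful only if the test fails for all $j=0,\ldots,N-1$.

We now verify \eqref{hyp} at each failing index, with
\[
A_i=\frac{\nabla^2F_i(x)}L,\qquad b(\theta)=\frac1L\sum_{i=1}^m\theta_i\nabla F_i(x),\qquad\theta^j=L\tau\lambda(x+s)\in\Theta,\qquad\gamma=\tau\|d\|.
\]
By \eqref{v}, \eqref{taylor} and \eqref{split},
\[
H(\theta^j)s+b(\theta^j)=s+\tau\sum_{i=1}^m\lambda_i(x+s)\ell_i(s)=-\gamma q+\xi,\qquad\|\xi\|\le\tau\|w-\tilde w\|+\tau\omega\|s\|.
\]
Here $\omega\|s\|\le\frac32t\omega\|w\|\le\eta\|w\|$. So \eqref{close} and \eqref{dlarge} give
\[
\|\xi\|\le3\eta\tau\|w\|=\frac{\tau\|w\|}{4\chi}\le\frac{\gamma}{2\sqrt\chi}.
\]

It remains to bound $\gamma$. Since $\|v(\cdot)\|$ is $L$-Lipschitz,
\[
\gamma\le t\|w\|\le t(\|v(x)\|+Lr)\le\chi r.
\]
If $\|s\|=r$, then $\tau\|w\|\ge2r/3$ by \eqref{close}. Otherwise $\tau=t$, and $\|v(x)\|\le\|w\|+L\|s\|\le\frac32\chi\|w\|$, so $\tau\|w\|\ge2r/(9\chi)$. In both cases \eqref{dlarge} gives $\gamma\ge r/(9\chi^{3/2})$.

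Thus \eqref{hyp} holds with $\sigma=r/(9\chi^{3/2})$ and $B=9\chi^{5/2}$. If the test failed for all $j<N$, then \eqref{corebound} would contradict \eqref{N}.
\end{proof}

We can now state the main result. By \emph{relative accuracy} $\varepsilon\in(0,1/2]$ we mean $\|x^k-\bar x\|\le\varepsilon\|x^0-\bar x\|$, where $\bar x$ is the limit in Theorem \ref{global}. In statements about the merit function, we assume $0<\varepsilon\le LR^2$ and write $\kappa_\varepsilon=LR^2/\varepsilon$.

\begin{theorem}\label{main}
Assume that {\rm(A1)} and {\rm(A2)} hold, and let $\{x^k\}$ be produced by OMG with $N$ chosen by \eqref{N}.
\begin{enumerate}[{\rm (i)}]
\item If the objectives are quadratic, then every iteration is successful. If $\mu>0$ and $t=2/\mu$, relative accuracy $\varepsilon$ is reached after
\begin{equation}\label{opt}
O\big(\sqrt\kappa\,\log^{2m+1}(2\kappa)\,\log(1/\varepsilon)\big)
\end{equation}
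Jacobian evaluations. For any $\mu\ge0$ and $t=R^2/\varepsilon$, an iterate with $u(x^k)\le\varepsilon$ is reached after $O(\sqrt{\kappa_\varepsilon}\log^{2m+1}(2\kappa_\varepsilon))$ evaluations.

\item If the objectives are twice continuously differentiable, then only finitely many iterations are unsuccessful. If $\mu>0$ and $t=2/\mu$, the bound \eqref{opt} holds up to an additive constant independent of $\varepsilon$.

\item If the Hessians are $L_2$-Lipschitz, then at most $1+3456\chi^4L_2R/L$ iterations are unsuccessful. For $t=\kappa_\varepsilon^{1/5}/L$, an iterate with $u(x^k)\le\varepsilon$ is reached after
\[
O\big((1+L_2R/L)\,\kappa_\varepsilon^{9/10}\log^{2m+1}(2\kappa_\varepsilon)\big)
\]
evaluations. If $\mu>0$ and $t=\kappa^{1/5}/L$, relative accuracy $\varepsilon$ is reached after
\[
O\big((\log(1/\varepsilon)+L_2R/L)\,\kappa^{9/10}\log^{2m+1}(2\kappa)\big)
\]
evaluations.
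\end{enumerate}
\end{theorem}

\begin{proof}
Each iteration costs at most $3N$ evaluations, and $N$ satisfies \eqref{Nsize}.

(i) Lemma \ref{success} applies with $\omega=0$. For $t=2/\mu$ we have $\chi=1+2\kappa$, and \eqref{rate2} gives $\|x^k-\bar x\|^2\le2^{-k}\|x^0-\bar x\|^2$. For $t=R^2/\varepsilon$ we have $\chi=1+\kappa_\varepsilon$, and \eqref{rate1} gives $u(x^1)\le\varepsilon$.

(ii) By Theorem \ref{global}, $x^k\to\bar x$ and $3t\|v(x^k)\|\to0$. The Hessians are continuous at $\bar x$, so the hypothesis of Lemma \ref{success} holds for all large $k$. The bound then follows from \eqref{rate2} as in (i).

(iii) If $L_2=0$, no iteration is unsuccessful, by (i). Let $L_2>0$. By Lemma \ref{success} with $\omega=3tL_2\|v(x^k)\|$, an unsuccessful iteration satisfies
\[
\|v(x^k)\|>\rho:=\big(864\sqrt N\chi^2t^2L_2\big)^{-1}.
\]
By \eqref{dec}, its first steepest descent step decreases every objective, and hence $u$, by at least $3\rho^2/(8L)$.

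Suppose that there are at least $2h$ unsuccessful iterations, where $h\ge1$ is an integer. After the first $h$ of them, $u\le LR^2/(hN)$ by \eqref{rate1}. The next $h$ decrease $u$ by at least $3h\rho^2/(8L)$. As $u$ is nonnegative and never increases,
\[
h\le\sqrt{\frac83}\,\frac{LR}{\sqrt N\rho}\le1728\,\chi^2t^2LL_2R\le1728\,\chi^4\frac{L_2R}L.
\]
This proves the first assertion.

For $Lt=\kappa_\varepsilon^{1/5}$, inequality \eqref{rate1} shows that $\lceil\kappa_\varepsilon^{4/5}/2\rceil$ successful iterations suffice. There are $O(1+\kappa_\varepsilon^{4/5}L_2R/L)$ unsuccessful ones, and $N=O(\kappa_\varepsilon^{1/10}\log^{2m+1}(2\kappa_\varepsilon))$. For $Lt=\kappa^{1/5}$, inequality \eqref{rate2} shows that $O(\kappa^{4/5}\log(1/\varepsilon))$ successful iterations suffice. The rest of the count is the same with $\kappa$ in place of $\kappa_\varepsilon$.
\end{proof}

\begin{remark}\normalfont
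The bound \eqref{opt} is optimal up to the factor $\log^{2m+1}(2\kappa)$. Indeed, if all objectives coincide, then $v=-\nabla F_1$ and \eqref{span} is the usual span condition. For large $\kappa$ and sufficiently large $n$, there are quadratics on which every such method needs $\Omega(\sqrt\kappa\log(1/\varepsilon))$ evaluations \cite[Section 2.1]{Ne}. Sampaio \cite{Sa} extends this lower bound to distinct objectives.
\end{remark}

\begin{remark}\normalfont
Condition \eqref{N} also gives a rule for the memory length, whose choice was left open in \cite{CYZ}. For large $N$, it permits $Lt$ of order $N^2/\log^{4m+2}N$. On quadratic problems, a memory of $N$ directions therefore improves the steepest descent guarantee per evaluation by a factor of order $N/\log^{4m+2}N$, until $t$ reaches $2/\mu$. The optimal order is attained with $N$ about $\sqrt\kappa$, whatever the dimension $n$.
\end{remark}

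We close with an example showing that the stepsize rules of \cite{CYZ} cannot give such rates.

\begin{example}\label{ex}\normalfont
Let $F_i(x)=(x_1^2+x_2^2/\kappa)/2$ for all $i$, where $\kappa\ge2$, and let $x^0=(0,1)^\top$. Here $L=1$. Both rules analyzed in \cite{CYZ} choose $\alpha_k\le\langle v(x^k),d^k\rangle/\|d^k\|^2$, so $\|x^{k+1}-x^k\|\le\|v(x^k)\|$. By \eqref{mmg} the iterates stay on the second axis, and hence $\|x^{k+1}\|\ge(1-1/\kappa)\|x^k\|$. These methods thus need $\Omega(\kappa\log(1/\varepsilon))$ iterations for every admissible choice of $N$, $\gamma_k$ and $\beta_{kj}$.
\end{example}

\section{Conclusions}

We have shown that the span of past steepest descent directions is rich enough for acceleration in multiobjective optimization. For a fixed number of objectives, a descent method confined to this span attains the conjugate gradient rate up to logarithms. It does so globally on quadratic problems and eventually on all strongly convex problems of class $C^2$. With Lipschitz Hessians it also improves the global complexity of steepest descent by a power.

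These results count Jacobian evaluations. They do not bound the arithmetic needed to solve \eqref{search}, and the method has not been tested numerically. The power of the logarithm grows with $m$, and we do not claim that this power or the exponent $9/10$ is sharp. It would be interesting to know whether the dependence on $m$ can be made polynomial, and whether a memory length that depends only on $m$ is enough.

\end{document}
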